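# Adam Can Diverge Inside Its Convergence Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) argue that Adam converges if the problem is fixed first and $(\beta_1,\beta_2)$ is tuned afterwards. Under strong growth, with stepsize $\eta_0/\sqrt k$ and $\epsilon=0$, they bound the expected gradient norm of the best iterate by $O(\log T/\sqrt T)$. We show that this guarantee cannot be extended to the last iterate. We construct one problem in their class, with three mini-batches, six variables and arbitrarily small relative noise, on which the loss tends to infinity almost surely and the expected gradient norm is unbounded. This holds for every $\beta_1<\sqrt{\beta_2}$, every $\eta_0$ and every initial point, under both with-replacement sampling and random shuffling. We also locate the boundary of this failure: for regular, polynomially decaying stepsizes, tuning can secure last-iterate convergence if and only if $\epsilon>0$ or $\sum_k\eta_k^2<\infty$. Finally, the logarithm in the best-iterate rate cannot be removed.

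## 1 Introduction

Training a model on $n$ mini-batches amounts to solving
$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x).\tag{1.1}
$$
The usual solver is Adam (Kingma and Ba, 2015). Reddi et al. (2018) showed that each pair of momentum parameters with $\beta_1<\sqrt{\beta_2}$ fails on some problem. Zhang et al. (2022, 2026) observed that these problems are built after $(\beta_1,\beta_2)$ is known, whereas a user tunes $(\beta_1,\beta_2)$ on a given problem. Their strongest guarantee concerns *realizable* problems, meaning those that satisfy the strong growth condition:

> *(Zhang et al., 2026): On a realizable problem, Adam with large $\beta_2$ and stepsize $\eta_0/\sqrt k$ has a best iterate with expected gradient norm $O(\log T/\sqrt T)$.*

The pairs $(\beta_1,\beta_2)$ covered by this result form their convergence region. A training run, however, normally returns its last iterate. This leads to our question:

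> *Once a realizable problem is fixed, can $(\beta_1,\beta_2)$ always be tuned so that the gradient at the last iterate tends to zero?*

The answer is no, in exactly the setting of that result. Our contributions are as follows.

- **Convergence for square-summable steps or positive $\epsilon$.** In either case, a large constant $\beta_2$ gives $\nabla f(x_k)\to0$ almost surely (Theorem 3.1).

- **Divergence otherwise.** If $\epsilon=0$ and a regular schedule is not square-summable, one realizable problem defeats all $\beta_1<\sqrt{\beta_2}$ (Theorem 3.2). The schedule $\eta_0/\sqrt k$ is of this kind.

- **A tight best-iterate rate.** The order $\log T/\sqrt T$ is attained for every such pair (Proposition 3.4).

- **Features of the example.** **(1)** The problem is chosen before the hyperparameters and the initial point. **(2)** Every mini-batch gradient can be within 1% of the full gradient. **(3)** The components are nonnegative, and each of their derivatives of order at least two is bounded, so more smoothness does not help.

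- **Proof difficulties.** Skewed noise can push Adam up a gentle slope. Under strong growth, however, noise must be accompanied by a gradient of comparable size, and following that gradient would undo the climb. We place this gradient along a valley and prove that Adam's own oscillation keeps it from descending the valley.

## 2 Preliminaries

### 2.1 Review of Adam

Start from deterministic $x_1$, $m_0=0$ and $v_0\succ0$. With $g_k=\nabla f_{\tau_k}(x_k)$ and coordinatewise operations, Adam iterates
$$
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,
$$
$$
x_{k+1}=x_k-\eta_kU_k,\qquad U_k=\frac{m_k}{\sqrt{v_k}+\epsilon}.
$$
Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$, $\epsilon\ge0$, and the stepsizes are positive and deterministic. Put $t_k=\sum_{s<k}\eta_s$. By Cauchy–Schwarz, every coordinate satisfies
$$
|m_k|\le K\sqrt{v_k},\qquad K=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}\ge1.\tag{2.1}
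$$

Under *with-replacement sampling*, the indices $\tau_k$ are independent and uniform. Under *random shuffling*, successive blocks of $n$ indices are independent uniform permutations. In both cases $k$ counts single updates, and a time $k\equiv1\pmod n$ is an *epoch start*. The indices from an epoch start onward are independent of the earlier ones. All our results hold for both schemes.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.

**Assumption 2.2 (strong growth).** $\sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2$ for all $x$.

We denote this class by $\mathcal F^n_{L,D_1}(\mathbb R^d)$. We take $D_1\ge n$; equality means that there is no noise.

### 2.2 A Brief Review of the Results in (Zhang et al., 2026)

Our class is the case $D_0=0$ of theirs. Their Section 3.1 takes $\eta_k=\eta_0/\sqrt k$ and $\beta_2$ above a problem-dependent threshold, and proves
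$$
\min_{k\le T}\mathbb E\|\nabla f(x_k)\|=O(\log T/\sqrt T).\tag{2.2}
$$
Under shuffling they index the stepsize and the bound by epochs. Their main proofs use $\epsilon=0$. Their Section 3.2 gives a realizable problem on which the iterates, loss and gradient diverge under a cyclic order, for a region of pairs $(\beta_1,\beta_2)$ below that threshold. We do not use these results in our proofs.

### 2.3 Related Works

**Counter-examples.** The effect of rare large gradients was identified by Reddi et al. (2018) and extended to unconstrained problems by Wang and Klabjan (2022). Heilman and Mohanty (2026) show that the slopes $(2,-1,-1)$ produce a drift for every $(\beta_1,\beta_2)$, under cyclic or independent sampling. They then tilt the slopes by an amount depending on $(\beta_1,\beta_2)$. Our Lemma 4.3 extends their drift computation. Dereich et al. (2025) show that Adam misses the minimizer of a quadratic with asymmetric data, a problem that is not realizable. Toint (2023) fits a noiseless function to one trajectory of constant-stepsize Adam, and Proposition 3.4 uses his interpolation idea. None of these examples makes the loss diverge under the hypotheses of (2.2).

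**Convergence.** Shi et al. (2021) prove a best-iterate result for RMSProp under strong growth. The almost sure results of Barakat and Bianchi (2021) and He et al. (2023) let $\beta_2$ tend to one during the run, whereas we keep it fixed. The last step of our convergence proof is classical (Bertsekas and Tsitsiklis, 2000).

**Tools.** The mean of the frozen update in Section 4 is, up to sign, the Adam vector field of Dereich and Jentzen (2024). The idea that oscillation inflates $v_k$ and slows an adaptive method comes from work on the edge of stability (Cohen et al., 2022, 2024). Our periodic noise resembles the ratchets of statistical physics (Reimann, 2002).

## 3 Main Results

### 3.1 Convergence Results

**Theorem 3.1.** *Let $f\in\mathcal F^n_{L,D_1}(\mathbb R^d)$ and $\beta_2\ge1-\frac1{8ndD_1}$. Suppose that $\eta_k\to0$ and $\sum_k\eta_k=\infty$. If $\epsilon>0$ or $\sum_k\eta_k^2<\infty$, then almost surely $f(x_k)$ has a finite limit and $\nabla f(x_k)\to0$.*

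**Remark 1: the hyperparameters.** The threshold does not depend on $\beta_1$, $\epsilon$ or the stepsizes. We have not optimized it.

### 3.2 Divergence Results

Call a positive sequence $(\bar\eta_k)$ *regular* if it is nonincreasing and $k^\theta\bar\eta_k$ is nondecreasing for some $\theta\in(0,1)$. Fix $n\ge3$ and a regular sequence with $\sum_k\bar\eta_k^2=\infty$. The main case is $\bar\eta_k=k^{-1/2}$. Our example has three ingredients.

**Scales.** Let $\bar t_k=\sum_{s<k}\bar\eta_s$, and set $\psi(t)=\min\{\bar\eta_k,1/t\}$ for $\bar t_k\le t<\bar t_{k+1}$. Put $\tilde\psi(t)=\int_1^2\psi(ts)\varphi(s)\,ds$, where $\varphi$ is a smooth probability density supported in $(1,2)$. Let $\langle z\rangle$ be smooth and nondecreasing, equal to $1$ for $z\le0$ and to $z$ for $z\ge2$. Define the following functions of $z\in\mathbb R$:
$$
S=3+\int_1^{\langle z\rangle}\tilde\psi,\quad \Lambda=\log S,\quad \sigma=\frac{\tilde\psi(\langle z\rangle)}S,\quad \omega=\frac\sigma{\Lambda^{1/3}},\quad r=\frac{\langle z\rangle}{\Lambda^2},\quad \Phi=\int_z^\infty\frac\sigma{\Lambda^2}.
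$$
We have $S\to\infty$. Otherwise the monotone function $\psi$ would be integrable, so $t\psi(t)\to0$. The minimum defining $\psi$ would then eventually equal $\bar\eta_k$, giving $\sum_k\bar\eta_k^2<\infty$.

Since $\sigma=\Lambda'$ on $[2,\infty)$, the function $\Phi$ is finite and $\int^\infty\sigma/\Lambda=\infty$. In the main case, $S\asymp\log z$ and $\sigma\asymp1/(z\log z)$.

**Noise.** Choose distinct $\zeta_0,\dots,\zeta_{n-1}\in[-1,1]$ with sum zero. Let $A:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers and one on $[1/6,5/6]$. Put
$$
\chi_i(y)=\int_0^yA(s)\big(n\,\mathbf 1\{\lfloor s\rfloor\equiv i\bmod n\}-1\big)\,ds.
$$
These functions are smooth and $n$-periodic, and they sum to zero.

**Ramps.** Fix a smooth nondecreasing $\iota$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Starting from $Y_1=2$, let
$$
R_\ell(y)=2^{-\ell}+\int_{-\infty}^y\frac{\sigma(s)}{\Lambda(s)}\,\iota(s-Y_\ell)\,\iota(Y'_\ell-s)\,ds,
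$$
where $Y'_\ell$ is chosen so that $R_\ell=\ell^2$ on $[Y'_\ell,\infty)$. Set $Y_{\ell+1}=(Y'_\ell)^4$ and $Z_\ell=(Y'_{\ell+1})^2$. Then
$$
Y_{\ell+2}=Z_\ell^2,\qquad Z_{\ell+1}\ge Z_\ell^4,\qquad \ell\le\log Z_\ell,\qquad 0\le R'_\ell\le2^{-\ell}\le R_\ell.\tag{3.1}
$$

**The problem.** Write $x=(a,b,y^0,y^1,z,\xi)$ and $\kappa(s)=1/(1+e^s)$. For a small $\nu\in(0,1]$ and a large constant $M$, define
$$
f_i(x)=\tfrac12(a-b)^2+P_i(x)+M\Phi(z)+\Phi(\xi)+h(x),\tag{3.2}
$$
where, with $\sigma,\omega,r$ evaluated at $z$,
$$
P_i=(1+\nu\zeta_i)\,\sigma r\tanh\frac ar+\sum_{y\in\{y^0,y^1\}}\Big[\nu\sigma\operatorname{sech}^2\Big(\frac ar\Big)\chi_i(y)-\frac\omega{2\pi}\sin2\pi y\Big],
$$
$$
h=\sum_{\ell\ge1}R_\ell\big(y^{\ell\bmod2}\big)\,\kappa\Big(\frac{\xi-Z_\ell}\ell\Big).
$$

**Theorem 3.2.** *Let $(\bar\eta_k)$ be regular with $\sum_k\bar\eta_k^2=\infty$. For any $n\ge3$, $d\ge6$, $L>0$ and $D_1>n$, a rescaling of (3.2) belongs to $\mathcal F^n_{L,D_1}(\mathbb R^d)$ and has the following property. Run Adam with $\epsilon=0$, any $\beta_1<\sqrt{\beta_2}$, any $x_1$ and $v_0\succ0$, and any stepsizes satisfying*
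$$
c\,\bar\eta_k\le\eta_k\le Ck^{-\gamma}\quad\text{for some }c,C,\gamma>0.\tag{3.3}
$$
*Then there are deterministic times $k_\ell\to\infty$ such that, almost surely,*
$$
\|x_k\|\to\infty,\qquad f(x_k)\to+\infty,\qquad\|\nabla f(x_{k_\ell})\|\to\infty.
$$
*In particular, $\mathbb Ef(x_k)\to\infty$ and $\limsup_k\mathbb E\|\nabla f(x_k)\|=\infty$.*

For $\bar\eta_k=k^{-1/2}$, one problem covers all schedules $\eta_0k^{-\gamma}$ with $0<\gamma\le1/2$. It also covers their epochwise and bias-corrected versions, which differ by bounded factors. In view of (2.2), the gradient cannot be made to diverge along the whole sequence.

**Remark 2: how the example works.** Skewed noise of size $\sigma$ pushes the two *climbers* $y^0,y^1$ up ramps of slope $\sigma/\Lambda$. These ramps are eventually gentle enough for any $(\beta_1,\beta_2)$. The sine term carries the climbers across the places where their noise vanishes.

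The valley $a=b$ has slope of order $\sigma$ on $|a|\le r$, which supplies the gradient that strong growth requires. Adam hardly moves along this valley when $\sigma\ll\eta_k$, and the *clock* $z$ lowers $\sigma$ to maintain that relation. The total climb $\sum_k\eta_k\sigma/\Lambda$ can then be infinite only if $\sum_k\eta_k^2=\infty$.

The second clock $\xi$ removes ramp $\ell$ when $t_k\approx Z_\ell$. This frees any climber stuck on that ramp and produces the large gradients. The climbers alternate, so eventually one of them is always high.

Theorems 3.1 and 3.2 together give the boundary.

**Corollary 3.3.** *Fix $n\ge3$, $d\ge6$, $L>0$, $D_1>n$, $\epsilon\ge0$, and regular stepsizes with $\eta_k=O(k^{-\gamma})$ for some $\gamma>0$. Every problem in $\mathcal F^n_{L,D_1}(\mathbb R^d)$ admits a pair $\beta_1<\sqrt{\beta_2}$ giving $\nabla f(x_k)\to0$ almost surely if and only if $\epsilon>0$ or $\sum_k\eta_k^2<\infty$.*

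**Remark 3: dependence on $\epsilon$.** Zhang et al. (2026) stress that their bounds do not deteriorate as $\epsilon\to0$. No last-iterate bound for their schedule can have this property. For fixed $k$, the quantity $\mathbb E\|\nabla f(x_k)\|$ is continuous in $\epsilon\ge0$. So on our example its supremum over $0<\epsilon\le\epsilon_0$ is unbounded in $k$, for every $\epsilon_0>0$.

The rate in (2.2) cannot be improved either.

**Proposition 3.4.** *Let $\epsilon=0$ and $\eta_k=\eta_0/\sqrt k$, and fix $\beta_1,\beta_2,x_1,v_0,L$. For all large $T$ there is an $L$-smooth $f:\mathbb R\to\mathbb R$ with $f(x_1)-\inf f\le1$ such that, taking every $f_i=f$,*
$$
|f'(x_k)|=\frac{L\eta_0\log T}{10\sqrt T}\qquad\text{for all }k\le T.
$$

## 4 Key Lemmas

**Additional notations.** $\mathbb E_j$ denotes expectation given $\tau_1,\dots,\tau_{j-1}$. Superscripts select coordinates, as in $U_k^a$. Positive constants $c,C$ may depend on the problem, hyperparameters and initial state, but not on $k$ or the sampled indices. Likewise, "large $k$" and $o(1)$ are uniform over the indices, except in statements made almost surely.

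**Step I: freezing the gradients.** We compare Adam with a simpler process using the following bound.

**Lemma 4.1.** *Let $(m_s,v_s)$ and $(\bar m_s,\bar v_s)$ be scalar moment recursions with inputs $g_s$ and $\bar g_s$, both satisfying (2.1). For $j\le k$,*
$$
|U_k-\bar U_k|\le\frac{2K\mathcal E}{\sqrt{\bar v_k}+\epsilon},\qquad
\mathcal E=\max_{j\le s\le k}|g_s-\bar g_s|+\beta_2^{(k-j)/2}\big(\sqrt{v_{j-1}}+\sqrt{\bar v_{j-1}}\big).
$$

Let $j$ be an epoch start, and let $w\in\mathbb R^n\setminus\{0\}$ be determined by $\tau_1,\dots,\tau_{j-1}$. Set $\tau'_s=\tau_s$ for $s\ge j$. For all integers $s<j$, draw $\tau'_s$ from an independent copy of the sampling scheme. The *frozen process with profile $w$* is
$$
\bar m_k=(1-\beta_1)\sum_{s\le k}\beta_1^{k-s}w_{\tau'_s},\qquad
\bar v_k=(1-\beta_2)\sum_{s\le k}\beta_2^{k-s}w_{\tau'_s}^2,\qquad
\bar U_k=\frac{\bar m_k}{\sqrt{\bar v_k}+\epsilon}.
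$$
It satisfies (2.1), and $\bar v_k>0$ almost surely. The conditional law of $(\bar m_k,\bar v_k)$ depends only on $w$ and $k\bmod n$.

**Step II: the mean of the frozen update.** Its bias is small when $\beta_2$ is large, but for a skewed profile it never vanishes.

**Lemma 4.2.** *Let $\mu$ and $q$ be the mean and root mean square of $w$. If $1-\beta_2\le\frac1{4n}$, then*
$$
\mathbb E_j\frac{q^2}{\bar v_k}\le2,\qquad\Big|\mathbb E_j\bar U_k-\frac\mu{q+\epsilon}\Big|\le n\sqrt{2(1-\beta_2)}\,\frac q{q+\epsilon}.
$$

**Lemma 4.3.** *Let $n\ge3$ and $\epsilon=0$. There are $c_0,\delta_0>0$ with the following property. If one entry of $w$ is $\alpha\in[-1,n-1+\delta_0]$ and all others are $-1$, then $\mathbb E_j\bar U_k\le-2c_0$. The same holds for positive multiples of such $w$.*

**Step III: the dynamics on the example.** Call a positive smooth function $F$ *moderate* if $|F^{(p)}(z)|\le C_pF(z)\langle z\rangle^{-p}$ for all $p$. Products and real powers of moderate functions are moderate. A moderate function is at least $c\langle z\rangle^{-C}$, and it changes by a bounded factor whenever $\langle z\rangle$ does.

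**Lemma 4.4.** *We have $\psi(2t)\ge c\psi(t)$, and $S,\Lambda,\sigma,\omega,r$ are moderate. There are $M,C$, independent of $\nu$, such that*
$$
|\partial_zP_i|\le\frac{M\sigma}{2\Lambda^2},\qquad\|\nabla f_i-\nabla f\|\le C\nu\|\nabla f\|.\tag{4.1}
$$
*Each $f_i$ is nonnegative and smooth, and each of its derivatives of order at least two is bounded.*

The next three lemmas concern Adam on (3.2), with $\epsilon=0$ and stepsizes (3.3). In them, $j=j(k)$ is the last epoch start not exceeding $k-\log^2k$.

**Lemma 4.5 (the clocks).** *For large $k$, we have $z_k\asymp t_k$ and $|\xi_k-t_k|\le C$.*

**Lemma 4.6 (Adam stalls in the valley).** *Almost surely, $a_k=o(r(z_k))$.*

Fix a climber $y$. Call a time $s$ *good* if $|a_s|\le r(z_s)$ and $\partial_yh\le\sigma(z_s)\Lambda(z_s)^{-2/3}$ throughout the unit ball around $x_s$.

**Lemma 4.7 (the climbers advance).** *If $k$ is large and $j(k)$ is good, then $\mathbb E_{j(k)}U_k^y\le-c_0$.*

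## 5 Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** Unrolling the recursion back to time $j-1$, and using (2.1) and $\beta_1<\sqrt{\beta_2}$, gives $|m_k-\bar m_k|\le K\mathcal E$. The number $\sqrt{v_k}$ is the Euclidean norm of the vector with entries $\beta_2^{(k-j+1)/2}\sqrt{v_{j-1}}$ and $\sqrt{(1-\beta_2)\beta_2^{k-s}}\,g_s$ for $j\le s\le k$. Hence $|\sqrt{v_k}-\sqrt{\bar v_k}|\le\mathcal E$. Now use the identity
$$
(\sqrt{\bar v_k}+\epsilon)(U_k-\bar U_k)=m_k-\bar m_k+U_k(\sqrt{\bar v_k}-\sqrt{v_k}).\qquad\blacksquare
$$

**Proof of Lemma 4.2.** Write $V=\bar v_k/q^2=\sum_{p\ge0}c_pX_p$. Here $c_p=(1-\beta_2)\beta_2^p$, and $X_p=w_{\tau'_{k-p}}^2/q^2$ lies in $[0,n]$ and has mean one. Put $\delta=n(1-\beta_2)\le1/4$.

Under shuffling, the $p$-th epoch before the current one contributes at least $\delta\beta_2^{n(p+1)}$ to $V$. Summing over $p\ge1$ gives $V\ge\beta_2^{2n}\ge1/2$.

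With replacement, convexity gives, for $\lambda\ge0$,
$$
\mathbb E_je^{-\lambda X_p}\le1-\frac{1-e^{-n\lambda}}n\le e^{-\lambda/(1+n\lambda)}.
$$
Using independence and comparing the sum over $p$ with an integral,
$$
-\log\mathbb E_je^{-\lambda V}\ge\sum_p\frac{\lambda c_p}{1+n\lambda c_p}\ge\frac{\log(1+\delta\lambda)}{n\log(1/\beta_2)}\ge\frac{\beta_2}\delta\log(1+\delta\lambda).
$$
Therefore $\mathbb E_jV^{-1}=\int_0^\infty\mathbb E_je^{-\lambda V}d\lambda\le1/(\beta_2-\delta)\le2$. This proves the first bound.

In both schemes, distinct $X_p$ have nonpositive covariance. Thus $\mathbb E_j(1-\sqrt V)^2\le\mathbb E_j(1-V)^2\le n\sum_pc_p^2\le\delta$. Since $\bar m_k^2\le nq^2$, we also have $\mathbb E_j\bar U_k^2\le2n$. The second bound follows from $\mathbb E_j\bar m_k=\mu$, Cauchy–Schwarz and
$$
\bar U_k-\frac{\bar m_k}{q+\epsilon}=\bar U_k\,\frac{q(1-\sqrt V)}{q+\epsilon}.\qquad\blacksquare
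$$

**Proof of Lemma 4.3.** The update is invariant under positive scaling of $w$. By dominated convergence, its mean is continuous in $\alpha$. It therefore suffices to show that the mean is negative for each $\alpha\in[-1,n-1]$ and each value of $k\bmod n$. Let $i_0$ be the exceptional index.

*Case 1: $|\alpha|\le1$.* Here $\alpha^2\le\bar v_k\le1$. Thus $w_{\tau'_s}/\sqrt{\bar v_k}$ is at most $1$ if $\tau'_s=i_0$, and at most $-1$ otherwise. Hence $\mathbb E_j\bar U_k\le(2-n)/n<0$.

*Case 2: $1<\alpha\le n-1$.* Both $\bar m_k$ and $\bar v_k$ are nondecreasing functions of one family of independent variables. With replacement, these are the indicators $\mathbf 1\{\tau'_s=i_0\}$. Under shuffling, take for each epoch the position of $i_0$ in $\{1,\dots,n\}$, replaced by $0$ if it falls after time $k$.

Harris's inequality (Harris, 1960) states that bounded nondecreasing functions of independent real variables have nonnegative covariance. Condition on the most recent variable $X$ and apply the inequality to the others:
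$$
\mathbb E_j[\bar U_k\mid X]\le\mathbb E_j[\bar m_k\mid X]\ \mathbb E_j[\bar v_k^{-1/2}\mid X].
$$
The first factor is nondecreasing in $X$ and the second is nonincreasing. Both change strictly at the top value of $X$, which corresponds to $\tau'_k=i_0$. Their covariance is therefore strictly negative. Since $\mathbb E_j\bar m_k=(\alpha-n+1)/n\le0$, we get $\mathbb E_j\bar U_k<0$. $\blacksquare$

## 6 Proofs of Lemmas 4.4–4.7

**Proof of Lemma 4.4.** Regularity gives $k\bar\eta_k\le\bar t_{k+1}\le k\bar\eta_k/(1-\theta)$. Take an integer $J$ with $J^{1-\theta}\ge2/(1-\theta)$. Then $\bar\eta_{Jk}\ge J^{-\theta}\bar\eta_k$ and $\bar t_{Jk+1}\ge2\bar t_{k+1}$. This yields $\psi(2t)\ge c\psi(t)$, and hence $c\psi\le\tilde\psi\le\psi\le1/t$.

Differentiating $\tilde\psi(t)=t^{-1}\int\psi(u)\varphi(u/t)\,du$ gives $|\tilde\psi^{(p)}(t)|\le C_p\psi(t)t^{-p}$. So the five functions are moderate. Moreover,
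$$
3\le S\le3+\log\langle z\rangle,\qquad r\ge c,\qquad\sigma r\le1/S.\tag{6.1}
$$

All derivatives of $\tanh$ decay exponentially. Consequently, a derivative of $P_i$ involving $p$ differentiations in $z$ is $O(\sigma r\langle z\rangle^{-p})$, uniformly in $\nu$. Since $\sigma r/\langle z\rangle=\sigma/\Lambda^2$, the first bound in (4.1) holds for large $M$. Then $P_i+M\Phi(z)$ is decreasing in $z$ with limit zero, so $f_i\ge h\ge0$.

On a compact set, $R_\ell=2^{-\ell}$ for all but finitely many $\ell$, so $h$ is smooth. A derivative of $h$ involving a climber has at most one nonzero term, which is bounded uniformly in $\ell$. For $p\ge2$, we have $|\partial_\xi^ph|\le C_p\sum_\ell e^{-|\xi-Z_\ell|/\ell}$, which is bounded by (3.1). The derivatives of $\Phi$ are bounded as well. This proves the smoothness claims.

Finally, $f_i-f$ consists of the terms of $P_i$ that carry the factor $\nu$. Its derivatives in $a,y^0,y^1$ are $O(\nu\sigma\operatorname{sech}^2(a/r))$, and its derivative in $z$ is $O(\nu\sigma/\Lambda^2)$. The second bound in (4.1) follows because
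$$
\partial_af+\partial_bf=\sigma\operatorname{sech}^2(a/r),\qquad-\partial_zf\ge\frac{M\sigma}{2\Lambda^2}.\qquad\blacksquare
$$

**The window.** In the rest of this section $j=j(k)$, and we call $[j,k]$ the window. By (3.3), $ck^{1-\theta}\le t_k\le Ck$ for large $k$. By (2.1), the iterates move a total distance of at most $k^{-\gamma/2}$ within the window.

Iterates and gradients are $O(k)$. So the contribution of times before $j$ to the moments, and to $\mathcal E$ in Lemma 4.1, is smaller than every power of $1/k$. We call such terms *negligible*. In contrast, a moderate function of $z_k$ or $\xi_k$ is at least $k^{-C}$, and changes by a factor $1+O(k^{-\gamma/2})$ within the window.

We also need a law of large numbers. Let $X_k$ be uniformly bounded and determined by $\tau_1,\dots,\tau_k$. Then, omitting finitely many initial terms,
$$
\sum_{k<T}\eta_k\big(X_k-\mathbb E_{j(k)}X_k\big)=O(t_T^{0.9})\quad\text{almost surely}.\tag{6.2}
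$$
Indeed, the terms with indices $k$ and $k'$ are orthogonal when $k<j(k')$. The sum therefore has second moment $O(t_T\log^2t_T)$. At the first $T$ with $t_T\ge p^2$, its modulus exceeds $p^{1.8}$ with probability $O(p^{-1.6}\log^2p)$, which is summable over integers $p$. Between consecutive such times the sum changes by $O(p)$. Borel–Cantelli gives (6.2).

**Proof of Lemma 4.5.** By (4.1), $-\partial_zf_i$ lies between $\frac12$ and $\frac32$ times the moderate function $M\sigma/\Lambda^2$. Hence $\frac13-o(1)\le-U_k^z\le K$, and $z_k\asymp t_k$.

The derivative in $\xi$ does not depend on $i$. It equals $-\Gamma$, where
$$
\Gamma=\frac{\sigma(\xi)}{\Lambda(\xi)^2}+\sum_\ell\Gamma_\ell,\qquad\Gamma_\ell=\frac{R_\ell(y^{\ell\bmod2})}\ell\,\Big|\kappa'\Big(\frac{\xi-Z_\ell}\ell\Big)\Big|\le\ell e^{-|\xi-Z_\ell|/\ell}.
$$
By (3.1) and $|\kappa''|\le|\kappa'|$, we have $\|\nabla\Gamma_\ell\|\le2\Gamma_\ell$. Thus $\|\nabla\log\Gamma\|\le C$ everywhere.

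Suppose that $\xi$ is large and $|\xi-Z_\ell|\ge\log^3Z_\ell$ for every $\ell$. Then $|\xi-Z_\ell|/\ell\ge\frac12\log^2\max\{\xi,Z_\ell\}$ for every $\ell$, so $\sum_\ell\Gamma_\ell\le Ce^{-\frac14\log^2\xi}$. At such points, $\|\nabla\log\Gamma\|\le C/\xi$.

Apply Lemma 4.1 with the constant input $-\Gamma(x_k)$, for which $\bar U_k=-1$. The global bound gives $U_k^\xi=-1+O(k^{-\gamma/2})$, so $\xi_k\sim t_k$. The steps taken within distance $1+\log^3Z_\ell$ of $Z_\ell$ have total stepsize $O(\log^3Z_\ell)$. At all other steps, $|U_k^\xi+1|\le Ck^{-\gamma/2}/t_k$. Since $k\ge ct_k$,
$$
\sum_k\eta_k|U_k^\xi+1|\le C+C\sum_\ell Z_\ell^{-\gamma/2}\log^3Z_\ell+C\sum_{k\ge2}\eta_kt_k^{-1-\gamma/2}<\infty.\qquad\blacksquare
$$

**Proof of Lemma 4.6.** Put $u=a-b$. We bound $a-b$ and $a+b$ separately.

*Step I: $u_k$ is bounded.* Let $C_1$ bound $|\partial_aP_i|$. If $k$ is large and $u_k\ge C_1+2$, then $g_s^a\ge1$ and $g_s^b\le-1$ throughout the window. Hence $m_k^a>0>m_k^b$, and $u$ decreases. The case $u_k\le-C_1-2$ is symmetric. Since the steps tend to zero, $u_k$ is bounded.

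*Step II: a large $v^a$ slows $a+b$.* Set
$$
\lambda=\sigma(z_j)\operatorname{sech}^2\big(a_j/r(z_j)\big),\qquad B=S(z_j)^{1/11}.
$$
By Lemma 4.5, $B\to\infty$ and $|a_j|/r(z_j)\le C\Lambda(z_j)^2$. With (6.1), this shows that $\lambda\ge k^{-C}$ and that $a/r$ changes by $o(1)$ in the window. Since $r(z_j)\to\infty$, every $s$ in the window satisfies
$$
\partial_af_i(x_s)=u_s+\lambda\big(1+\nu\zeta_i+o(1)\big),\qquad\partial_bf_i(x_s)=-u_s.\tag{6.3}
$$
Lemma 4.1, applied to the inputs $-g^b$ and $g^a$, gives
$$
|U_k^a+U_k^b|\le8K\lambda/\sqrt{v_k^a}.\tag{6.4}
$$
Also $z_j\ge c\bar t_s$ in the window. Lemma 4.4 and the monotonicity of $\psi$ then give
$$
\eta_s\ge c\psi(\bar t_s)\ge c\psi(z_j)\ge c\,\sigma(z_j)S(z_j)\ge c\lambda B^{11}.\tag{6.5}
$$

*Step III: $v^a$ is rarely small.* Let $W=\lfloor2\log B/\log(1/\beta_2)\rfloor$, which is less than $k-j$ for large $k$. Suppose that $v_k^a\le B^2\lambda^2$. Then $v_s^a\le B^4\lambda^2$ for $k-W\le s\le k$. By (6.3), this forces $|u_s|\le C_2B^2\lambda$ for a constant $C_2$. Call $s$ *quiet* if
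$$
v_{s-1}^a\le B^4\lambda^2\quad\text{and}\quad|u_s|\le C_2B^2\lambda.
$$
Thus $v_k^a\le B^2\lambda^2$ implies that all times in $(k-W,k]$ are quiet.

Let $s\in(k-W,k-n-1]$ be an epoch start, and put $s'=s+n$. We claim that, given the indices before $s$, with probability at least $n^{-2}$ one of $s',s'+1$ is not quiet.

By (6.3), the $n$ possible values of $g_s^a$ are pairwise at least $c\lambda$ apart. So with probability at least $1/n$ we have $|g_s^a|\ge c\lambda/2$, and then $v_{s'-1}^a\ge c\lambda^2$. Suppose that this happens and that $s'$ is quiet. As a function of $g=g_{s'}^a/\lambda$, the update $U_{s'}^a$ is
$$
F(g)=\frac{m+(1-\beta_1)g}{\sqrt{v+(1-\beta_2)g^2}},\qquad F'(g)=\frac{(1-\beta_1)v-(1-\beta_2)mg}{(v+(1-\beta_2)g^2)^{3/2}}.
$$
Here $m$ and $v$ do not depend on $\tau_{s'}$, and $c\le v\le B^4$.

There are at least three possible values of $g$. They are $c$-separated and have modulus at most $CB^2$. The numerator $Q$ of $F'$ is affine, so it does not change sign on some interval $I$ between two of these values. Extrapolating from $I$ to zero gives $c\le Q(0)\le CB^2\max_I|Q|$. The denominator is at most $CB^6$ on $I$. Therefore
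$$
\Big|\int_IF'\Big|\ge\frac{|I|\max_I|Q|}{2CB^6}\ge cB^{-8}.
$$
The update $U_{s'}^b$ does not depend on $\tau_{s'}$. By (6.5), two of the possible values of $u_{s'+1}$ thus differ by at least $c\lambda B^3$, which exceeds $2C_2B^2\lambda$ for large $k$. One of them makes $s'+1$ not quiet. As $s'$ is an epoch start, that value has probability at least $1/n$. This proves the claim.

Apply the claim successively at epoch starts spaced $2n$ apart. The conditional probability that $v_k^a\le B^2\lambda^2$ is at most $(1-n^{-2})^{W/(2n)-2}$. With (6.4), we obtain a constant $c_1\in(0,1)$ such that
$$
\mathbb E_j|U_k^a+U_k^b|\le\frac{8K}B+2K(1-n^{-2})^{W/(2n)-2}\le CS(t_k)^{-c_1}.
$$

*Step IV: summation.* Since $S'(t)\le1/t$ for $t\ge2$, we have $S(t_s)\ge S(t_k)/2$ whenever $t_s\ge t_k/S(t_k)$ and $k$ is large. The earlier steps have total stepsize $O(t_k/S(t_k))$. By (6.2), almost surely,
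$$
|a_k+b_k|=O\big(t_kS(t_k)^{-c_1}+t_k^{0.9}\big)=o\big(t_k/\Lambda(t_k)^2\big)=o(r(z_k)).
$$
Together with Step I, this proves the lemma. $\blacksquare$

**Proof of Lemma 4.7.** Evaluate all scales at $z_j$, and freeze the profile $w_i=\partial_yP_i(x_j)$. Put
$$
p=\omega\cos2\pi y_j,\qquad\lambda=\nu\sigma\operatorname{sech}^2(a_j/r)A(y_j)+p.
$$
The entry with index $i_0\equiv\lfloor y_j\rfloor\pmod n$ equals $\lambda\alpha$, where $\alpha=n-1-np/\lambda$. All other entries equal $-\lambda$.

If $\cos2\pi y_j\ge1/2$, then $\lambda\ge p\ge\omega/2$ and $\alpha\in[-1,n-1]$. Otherwise $A(y_j)=1$. Since $|a_j|\le r$ and $\omega=o(\sigma)$, we then have $\lambda\ge c\sigma$ and $\alpha=n-1+o(1)$. In both cases $\lambda\ge\omega/2$, and Lemma 4.3 gives $\mathbb E_j\bar U_k\le-2c_0$.

The gradient of $\partial_yP_i$ is $O(\sigma)$, and $\partial_yh\ge0$. Since $j$ is good, the error in Lemma 4.1 satisfies
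$$
\mathcal E\le\sigma\Lambda^{-2/3}+C\sigma k^{-\gamma/2}+\text{negligible terms}=o(\lambda).
$$
Also $\bar v_k\ge\lambda^2V$, where $V=(1-\beta_2)\sum_{s\le k}\beta_2^{k-s}\mathbf 1\{\tau'_s\ne i_0\}$. This variable is almost surely positive, and its conditional law depends only on $k\bmod n$. Hence
$$
\mathbb E_j|U_k^y-\bar U_k|\le2K\,\mathbb E_j\min\{1,o(1)V^{-1/2}\}=o(1).\qquad\blacksquare
$$

## 7 Proof of the Convergence Result in Theorem 3.1

In this section $\delta_k$ denotes a deterministic nonnegative sequence that may change from line to line. It is square-summable if $\epsilon=0$ and decays geometrically if $\epsilon>0$. In both cases $\sum_k\eta_k\delta_k<\infty$. Put $G_k=\|\nabla f(x_k)\|$ and $V_k=(\sum_lv_k^l)^{1/2}$.

**Step I: the second moment follows the gradient.** Strong growth gives $V_k\le\sqrt{\beta_2}\,V_{k-1}+\sqrt{D_1}\,G_k$. Let $\beta_3=(1+\sqrt{\beta_2})/2$ and $C_0=\sqrt{D_1}/(1-\beta_3)$. By smoothness,
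$$
V_k-C_0G_k\le\beta_3(V_{k-1}-C_0G_{k-1})-(\beta_3-\sqrt{\beta_2})V_{k-1}+C_0L\eta_{k-1}\|U_{k-1}\|.
$$
If $\epsilon=0$, the last term is $O(\eta_{k-1})$. If $\epsilon>0$, then $\|U_{k-1}\|\le KV_{k-1}/\epsilon$, so the last two terms have nonpositive sum for large $k$. In both cases, iterating gives
$$
V_k\le C_0G_k+\delta_k.\tag{7.1}
$$

**Step II: a window of fixed length.** Fix an integer $N$, to be chosen below. Now let $j$ be the last epoch start not exceeding $k-N$. Write $G=G_j$ and $\Delta=\sum_{s=j-1}^k\eta_s\|U_s\|$. Put $H=G/(G+\epsilon)$, with $H=1$ if $\epsilon=0$. We claim that
$$
\Delta\le o(1)\min\{G,1\}+\delta_k,\qquad\|U_k\|\le CH+\delta_k.\tag{7.2}
$$
For $\epsilon=0$ this follows from (2.1). For $\epsilon>0$, (2.1) and (7.1) give $\|U_s\|\le C\min\{G,1\}+C\Delta+\delta_k$ for $j-1\le s\le k$. Summing with the weights $\eta_s=o(1)$ gives the bound on $\Delta$, and the bound on $U_k$ follows.

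**Step III: descent.** In each coordinate $l$, freeze the profile $(\partial_lf_i(x_j))_i$, with mean $\mu_l$ and root mean square $q_l$. Coordinates with $q_l=0$ contribute nothing below and are omitted. Let $\rho=\sqrt{D_1/n}\ge1$, so that $q_l\le\rho G$. Lemma 4.2 and $\sum_l|\mu_l|\le\sqrt d\,G$ give
$$
\sum_l\mu_l\,\mathbb E_j\bar U_k^l\ge\frac{G^2}{\rho G+\epsilon}\Big(1-\sqrt{2ndD_1(1-\beta_2)}\Big)\ge\frac{GH}{2\rho}.
$$
By (7.1) and (7.2), in every coordinate the error in Lemma 4.1 satisfies
$$
\mathcal E\le L\Delta+\beta_2^{N/2}\big(V_{j-1}+\sqrt{D_1}\,G\big)\le\big(2C_0\beta_2^{N/2}+o(1)\big)G+\delta_k.
$$
Lemma 4.2 also gives
$$
\mathbb E_j\frac{|\mu_l|}{\sqrt{\bar v_k^l}+\epsilon}\le\frac{q_l}{q_l+\epsilon}\,\mathbb E_j\Big(1+\frac{q_l}{\sqrt{\bar v_k^l}}\Big)\le3\rho H.
$$
Choose $N$ so that $12Kd\rho C_0\beta_2^{N/2}<1/(6\rho)$. Then $\mathbb E_j\langle\nabla f(x_j),U_k\rangle\ge GH/(3\rho)-\delta_k$ for large $k$.

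By smoothness and (7.2),
$$
\big|f(x_{k+1})-f(x_k)+\eta_k\langle\nabla f(x_j),U_k\rangle\big|\le L\eta_k\Delta\|U_k\|\le\eta_k\big(o(1)GH+\delta_k\big).\tag{7.3}
$$
Thus, for large $k$,
$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac{\eta_k}{4\rho}\mathbb E[GH]+\eta_k\delta_k.
$$

**Step IV: the last iterate.** Since $f$ is bounded below, $\sum_k\eta_kGH<\infty$ almost surely. We have $|G_k-G_s|\le C|t_k-t_s|$, $t_k-t_j\to0$ and $t_k\to\infty$. Suppose that $G_k\ge2\delta>0$ infinitely often. Then $G\ge\delta$ on infinitely many disjoint blocks of steps, each of total stepsize at least $c\delta$. This contradicts summability, so $G_k\to0$.

Finally, (7.2) and (7.3) now give $\sum_k|f(x_{k+1})-f(x_k)|<\infty$ almost surely. $\blacksquare$

## 8 Proofs of the Divergence Results

**Proof of Theorem 3.2.** By (4.1),
$$
\sum_i\|\nabla f_i\|^2=n\|\nabla f\|^2+\sum_i\|\nabla f_i-\nabla f\|^2\le n(1+C^2\nu^2)\|\nabla f\|^2.
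$$
So Assumption 2.2 holds for small $\nu$. Multiplying all components by a small constant gives Assumption 2.1. As $\epsilon=0$, this affects the iterates only as a rescaling of $v_0$ would. For $d>6$, add coordinates on which nothing depends. It remains to analyze (3.2).

Work on the almost sure event on which Lemma 4.6 holds and (6.2) holds for the updates of both climbers. Fix a climber $y$. We first show that
$$
y_k\ge c_0t_k/2\quad\text{for all large }k.\tag{8.1}
$$
Eventually $|a_k|\le r(z_k)$. A large time $k$ is then good in each of the following two situations.

1. **The climber is far ahead:** $y_k\ge c_0t_k/2$. Then $y_k\asymp z_k$, so $\partial_yh\le C\sigma(z_k)/\Lambda(z_k)$ on the unit ball around $x_k$.

2. **Its ramps have been removed:** $3Z_\ell\le t_k\le Z_\ell^{3/2}$ for a large $\ell$ of the climber's parity. Since $|y_k|\le Ct_k$, the unit ball lies below $Y_{\ell+2}=Z_\ell^2$. Only ramps of index at most $\ell$ can contribute to $\partial_yh$. By Lemma 4.5 and (3.1), their weights $\kappa$ are at most $e^{-t_k/(2\log t_k)}$, which is negligible.

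Take a large $\ell$ of this parity, and let $k_*$ be the first time with $t_k\ge3Z_\ell$. Suppose that all times in $[k_*,k)$ are good. The steps $s\ge k_*$ with $j(s)<k_*$ have total stepsize at most one. Lemma 4.7 and (6.2) therefore give
$$
y_k\ge y_{k_*}+c_0(t_k-t_{k_*})-O(t_k^{0.9})\ge c_0t_k-CZ_\ell-O(t_k^{0.9}),
$$
with constants independent of $\ell$. If $t_k\le Z_\ell^{3/2}$, then $k$ is good by situation 2. Otherwise the right side is at least $c_0t_k/2$, provided $\ell$ is large, and $k$ is good by situation 1. By induction all times from $k_*$ on are good, and (8.1) follows.

Now let $k$ be large, and choose $\ell$ with $Z_{\ell-1}<t_k\le Z_\ell$. By (8.1), both climbers exceed $\sqrt{Z_{\ell-1}}=Y'_\ell$, so $R_\ell=\ell^2$ at $x_k$. Lemma 4.5 gives $\xi_k\le Z_\ell+\ell$. Hence
$$
f(x_k)\ge h(x_k)\ge\ell^2\kappa(1)\ge\ell^2/4\to\infty.
$$
At the deterministic time $k_\ell=\max\{k:t_k\le Z_\ell\}$, Lemma 4.5 gives $|\xi_{k_\ell}-Z_\ell|\le\ell$ for large $\ell$. Therefore
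$$
\|\nabla f(x_{k_\ell})\|\ge\Gamma_\ell(x_{k_\ell})\ge\ell\,|\kappa'(1)|\ge\ell/6.
$$
Also $\|x_k\|\ge\xi_k\to\infty$. Fatou's lemma gives the statements in expectation. $\blacksquare$

**Proof of Proposition 3.4.** Let $G=L\eta_0\log T/(10\sqrt T)$, and feed Adam the constant gradient $-G$. This produces points $x_1<\dots<x_T$ with gaps
$$
\Delta_k=\eta_k\frac{(1-\beta_1^k)G}{\sqrt{\beta_2^kv_0+(1-\beta_2^k)G^2}}.
$$
For large $T$ we have $\Delta_k\le\eta_k$ for all $k$, and $\Delta_k\ge0.99\eta_k$ for $k\ge k_0=\lceil\log^2T\rceil$.

On $[x_1,x_T]$, define $f'(x)=-G+L\operatorname{dist}(x,\{x_1,\dots,x_T\})$. Outside this interval, take the minimum of that expression and zero. Then $f$ is $L$-smooth, and Adam on $f$ visits exactly these points. Since $f(x_{k+1})-f(x_k)=L\Delta_k^2/4-G\Delta_k$,
$$
f(x_k)-f(x_1)\ge L\eta_0^2\Big(0.24\max\{0,\log(k/k_0)\}-0.2\sqrt{k/T}\,\log T\Big).
$$
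The right side is at least $-o(1)$ for $k\le T/\log^4T$, and is positive for the remaining $k\le T$. Between the points, $f$ lies at most $G\eta_0$ below its value at the preceding point. Beyond $x_T$ it falls by a further $G^2/(2L)$, and to the left of $x_1$ it is at least $f(x_1)$. Hence $f(x_1)-\inf f=o(1)$. $\blacksquare$

## 9 Limitations and Future Directions

- **Speed of divergence.** For $\bar\eta_k=k^{-1/2}$, the height gained on the ramps by step $k$ is only $O(\log\log\log k)$. The example limits what can be proved under the assumptions; it does not predict failure in a practical run. The fastest growth that one problem can force on all hyperparameters remains open.

- **Additional structure.** The example is nonconvex and has no critical point. The second feature is unavoidable for a statement about every initial point, because under strong growth Adam never leaves a critical point at which it starts. We do not settle the convex or coercive case.

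- **Remaining parameters.** Theorem 3.2 does not cover $n\le2$, $d\le5$ or $\beta_1\ge\sqrt{\beta_2}$. It also leaves out schedules that satisfy (3.3) for no regular, non-square-summable sequence.

## 10 Conclusions

On realizable problems, tuning $(\beta_1,\beta_2)$ controls Adam's best iterate, and the known rate for it is tight. The last iterate is subject to a second phase transition, governed by the stepsizes and $\epsilon$. Square-summable steps or a positive $\epsilon$ let a large $\beta_2$ drive the gradient to zero. With $\eta_0/\sqrt k$ and $\epsilon=0$, one fixed problem sends the loss to infinity for every $\beta_1<\sqrt{\beta_2}$.
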